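# Fairness Is Free but Anonymity Is Not: Small Policies for Symmetric Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fair resource allocation among $N$ identical Markov decision processes (arms) that share limited resources. It is known that any policy can be replaced by a permutation-invariant one with the same total reward, so generalized Gini welfare can be optimized from state counts alone. We ask whether this remains true, even approximately, for policies of polynomial size. We show that it does if and only if one-way functions do not exist. If they exist, there are restless bandits with one activation per step in which a simple stationary policy gives every arm almost the maximal reward, while every polynomial-size permutation-invariant policy obtains at most a fraction $N^{-1+\varepsilon}$ of it. The exponent is optimal. The loss persists for count-based policies with $\log_2N!-2N$ bits of memory and disappears with $\lceil\log_2N!\rceil$ bits. In contrast, and without any assumption, every polynomial-size stationary policy can be turned into another that gives all arms exactly the same value, at an arbitrarily small inverse-polynomial loss.

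## 1 INTRODUCTION

Weakly coupled Markov decision processes (WCMDPs) model a planner who repeatedly divides scarce resources among machines, patients or drivers. When these arms are identical, Tu et al. (2024) prove a *utilitarian reduction*: some permutation-invariant policy maximizes total reward, and every such policy maximizes every generalized Gini welfare function. The planner may therefore discard the labels of the arms and train a policy network on the number of arms in each state.

Their proof averages the occupancy measure of a policy over all $N!$ relabellings. It preserves value but gives no bound on the size of the resulting policy. Since only small policies can be stored and run, we ask:

> If a small policy that sees the labels performs well, must a small policy that sees only the counts perform well too?

One might expect so, because the counts are a sufficient statistic. If the given policy is optimal from every state, it is indeed enough to relabel the arms at random in each step. However, the fair optimization problem only asks for good performance from the initial distribution. By choosing *which* of several identical arms to serve, a stationary policy can record information in the arrangement of the labels. This information has no effect on future rewards or transitions, but it may be very expensive to recompute.

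**Contributions** We show that the two conclusions of the utilitarian reduction, equal values and anonymity, behave differently for small policies.

*For fairness*, the reduction survives unconditionally. Any efficient stationary policy can be made invariant under any group of polynomial order, and the $N$ cyclic shifts already equalize the arms' values (Theorem 3.1).

*For anonymity*, it survives exactly when one-way functions do not exist (Corollary 4.2). Otherwise the loss can be a factor $N^{1-\varepsilon}$ (Theorem 4.1), and it never exceeds $N$ (Proposition 3.4). An unbounded loss occurs even when the number of states is much smaller than $N$.

*For memory*, we determine, to within two bits per arm, how much a count-based policy must remember to avoid this loss (Theorems 3.2 and 4.1).

Two lines of work are closest to ours. The first is the reduction of Tu et al. (2024) and its extension to major-minor systems by Tu et al. (2026), which concern policies of unrestricted size. The second is the hardness of restless bandits (Papadimitriou and Tsitsiklis, 1999) and of representing optimal policies succinctly (Liberatore, 2004). Those results show that good policies can be hard to find or to store. In our instances an almost perfect stationary policy is given explicitly, and the difficulty comes entirely from imposing the symmetry of the model. Appendix A discusses further work and the sources of our techniques.

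## 2 BACKGROUND

We first recall symmetric WCMDPs. We then define the policy classes that we compare and state the cryptographic hypothesis.

**Notation** We write $[N]=\{1,\dots,N\}$, and $\mathcal G^N$ for the group of operators that permute the coordinates of an $N$-vector. Distances between distributions are in total variation. A quantity is *negligible* in $N$ if it is $N^{-\omega(1)}$. Inequalities about families of instances are asserted for all sufficiently large $N$.

### 2.1 The Symmetric WCMDP

There are $N$ arms, each a copy of an MDP $(\mathcal S,\mathcal A,p,r,\mu,\gamma)$ with $S$ states and rewards in $[0,1]$. Initial states are drawn independently from $\mu$, and transitions are independent given the actions. A joint action $\boldsymbol a$ is feasible if $\sum_nd_k(a_n)\le b_k$ for every resource $k$, where $d_k\ge0$. An idle action consumes nothing. A *unit-budget restless bandit* is the case $\mathcal A=\{0,1\}$ with the single constraint $\sum_na_n\le1$.

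Let $H=1/(1-\gamma)$. We use the normalized values

$$W_n(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr(s_{t,n},a_{t,n}),\qquad W(\pi)=\frac1N\sum_{n=1}^NW_n(\pi).$$

For a non-increasing probability vector $\boldsymbol w$, the generalized Gini welfare (Weymark, 1981) is $\mathrm{GGF}_{\boldsymbol w}(\pi)=\min_\sigma\sum_nw_nW_{\sigma(n)}(\pi)$, where $\sigma$ ranges over permutations. It satisfies

$$\min_nW_n(\pi)\le\mathrm{GGF}_{\boldsymbol w}(\pi)\le W(\pi).\tag{1}$$

The *count state* $\boldsymbol x_t$ records how many arms are in each state. The *count action* $\boldsymbol u_t$ records how many arms have each state-action pair. Thus $\boldsymbol u_t$ determines $\boldsymbol x_t$, the mean reward $\bar r_t$, and the conditional law of $\boldsymbol x_{t+1}$ given the past.

### 2.2 Efficient and Anonymous Policies

For a subgroup $G\subseteq\mathcal G^N$, a stationary policy is *$G$-invariant* if $\pi(Q\boldsymbol s,Q\boldsymbol a)=\pi(\boldsymbol s,\boldsymbol a)$ for all $Q\in G$. It is *permutation invariant* if this holds for $G=\mathcal G^N$. Equivalently, it draws $\boldsymbol u_t$ as a function of $\boldsymbol x_t$ and assigns the actions uniformly at random among arms in the same state.

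A *count policy with $M$ bits of memory* assigns actions in the same way, but draws $(\boldsymbol u_t,z_t)$ as a function of $(\boldsymbol x_t,\boldsymbol u_{t-1},z_{t-1})$, where $z_t\in\{0,1\}^M$.

**Definition 2.1 (Efficient Policy).** A *polynomial family* contains one symmetric WCMDP for each $N$ in an infinite set, with $H=N^{O(1)}$ and with all data given by rational tables of total length $N^{O(1)}$. A policy for the family is *efficient* if randomized Boolean circuits of size $N^{O(1)}$ sample its decision, with an error that is negligible uniformly over inputs.

This covers neural policies of polynomial size and precision, including count-proportion networks followed by the priority-based sampler of Tu et al. (2024).

**Definition 2.2 (Anonymous Policy).** A policy is *$\Gamma$-anonymous* if it is either

1. stationary and invariant under a group of order at least $\Gamma$, or
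2. a count policy with at most $\log_2(N!/\Gamma)$ bits of memory.

In particular, permutation-invariant policies are $N!$-anonymous.

### 2.3 One-Way Functions

**Definition 2.3 (One-Way Functions).** We say that *one-way functions exist* if there are polynomial-size circuits $f_\lambda$ on $\{0,1\}^\lambda$ and an infinite set $\Lambda$ with the following property. For $X$ uniform, every polynomial-size circuit family finds a preimage of $f_\lambda(X)$ with probability negligible in $\lambda\in\Lambda$.

This is the non-uniform, infinitely-often form of the hypothesis. It is implied by the usual assumption of a one-way function secure against polynomial-size circuits.

## 3 UTILITARIAN REDUCTION FOR EFFICIENT POLICIES

Section 3.1 shows that equal values can always be obtained efficiently, and Section 3.2 gives conditions under which counts suffice. Throughout, we fix a polynomial family, an efficient stationary policy $\pi$ and a constant $c>0$. The proofs are in Appendix B.

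### 3.1 Exact Fairness

**Theorem 3.1 (Efficient Fair Reduction).** *If $|G|=N^{O(1)}$, there is an efficient $G$-invariant stationary policy $\rho$ with $W(\rho)\ge W(\pi)-N^{-c}$. If $G$ is the group of cyclic shifts, all arms have the same value under $\rho$, and*

$$\mathrm{GGF}_{\boldsymbol w}(\rho)\ge W(\pi)-N^{-c}\quad\text{for every }\boldsymbol w.$$

At each step, $\rho$ evaluates the $|G|$ relabelled copies of $\pi$ by simulation and follows the best one. By (1), the fair and utilitarian problems therefore remain equivalent over efficient stationary policies, up to any inverse-polynomial error.

### 3.2 Count Aggregation

The same method would need $N!$ simulations to reach full permutation invariance. There are two ways to avoid this cost.

**Theorem 3.2 (Reduction with Memory).** *There is an efficient count policy $\rho$ with $\lceil\log_2N!\rceil$ bits of memory such that $W(\rho)\ge W(\pi)-N^{-c}$.*

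**Theorem 3.3 (Reduction without One-Way Functions).** *If one-way functions do not exist, there is an efficient permutation-invariant policy $\rho$ with $W(\rho)\ge W(\pi)-N^{-c}$.*

With neither memory nor an assumption, one can still do as well as serving a single arm.

**Proposition 3.4 (Single-Arm Guarantee).** *There is an efficient permutation-invariant policy $\rho$ with $W(\rho)\ge\frac1N\sup_{\pi'}W(\pi')$.*

## 4 THE PRICE OF ANONYMITY

Section 4.1 states our main result, which shows that the guarantees above are essentially the best possible. Sections 4.2 and 4.3 construct the instances.

### 4.1 Main Result

**Theorem 4.1 (Price of Anonymity).** *Suppose that one-way functions exist, and let $0<\varepsilon<1$. For each item below there is a polynomial family of unit-budget restless bandits, with rewards in $\{0,1\}$ and a common initial state, in which an efficient deterministic stationary policy gives every arm value $1-N^{-\omega(1)}$, while:*

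*(a) every efficient $(2+\varepsilon)^N$-anonymous policy has $W\le N^{-1+\varepsilon}$;*

*(b) every efficient $2^{N^\varepsilon}$-anonymous policy has $W\le1-1/N$;*

*(c) $S\le N^\varepsilon$, and every efficient permutation-invariant policy has $W\le N^{-\delta}$, for some constant $\delta>0$.*

By (1), these gaps hold for every generalized Gini function.

Part (a) matches Proposition 3.4. It applies to count policies with $\log_2N!-2N$ bits, so it also matches Theorem 3.2. Since $24^{1/4}>2.2$, it applies even to policies that are invariant only under shuffling within fixed blocks of four arms.

Part (b) shows that Theorem 3.1 does not extend to any sequence of groups of order $2^{N^\varepsilon}$.

Part (c) covers the regime in which counts are much shorter to write down than labelled states. Under a subexponential hardness assumption, $S$ can be polylogarithmic in $N$ (Remark C.3). Some growth is necessary: for bounded $S$, an optimal count action can be tabulated for each of the at most $(N+1)^S$ count states.

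**Corollary 4.2 (Characterization).** *The following are equivalent.*

1. *One-way functions do not exist.*
2. *In every polynomial family, every efficient stationary policy is matched within $N^{-c}$, for every $c$, by an efficient permutation-invariant policy.*
3. *For some $\varepsilon\in(0,1)$, every polynomial family that has an efficient stationary policy with $W\ge1/2$ has an efficient permutation-invariant policy with $W>N^{-1+\varepsilon}$.*

Indeed, 1 implies 2 by Theorem 3.3, 2 implies 3 directly, and 3 implies 1 by Theorem 4.1(a).

### 4.2 A Store-and-Recall Test

In our instances, a committee of arms shows the planner a long random string, one piece at a time, and retains a short hash of it. The planner must later supply a string with the same hash, or an arm dies. A planner who sees the labels can store the string in the arrangement of the other arms. An anonymous planner has too little room and must find a second preimage.

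If one-way functions exist, there are keyed hash functions $h(\kappa,\cdot):\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ for which second preimages are hard to find, for $\lambda$ in an infinite set $\Lambda$ (Lemma C.1). Let $\lambda^{c_0}$ bound their circuit size, inputs included, for an integer $c_0\ge1$. Set

$$m=\lambda^{c_0+1},\qquad N=\lambda^C,\qquad C=\lceil13(c_0+1)/\varepsilon\rceil,$$

so that $m^{13}\le N^\varepsilon$. Two further integers will be chosen later: a number of *addresses* $J$ with $m^2\le J\le N/2$, and a number of *tags* $R\le N$. Put

$$B=2\lceil\log_2N\rceil,\qquad D=\lceil\log_2(RB)\rceil,\qquad q_k=\max\{N-J-k+1,\,1\}\quad(k\in[R]).$$

Given keys $\kappa_1,\dots,\kappa_D$, the *digest* of an $RB$-bit string is defined as follows. Pad the string with zeros to $2^D$ blocks of $\lambda$ bits, and place these at the leaves of a complete binary tree. A node at height $d$ applies $h(\kappa_d,\cdot)$ to the concatenated values of its children. The digest is the value of the root. It can be computed from left to right while holding $O(D)$ node values.

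The test is a straight-line program on one-bit registers $g_1,\dots,g_m$, initially zero. It has five kinds of instruction:

- $\mathrm{NAND}(i,i',i'')$ sets $g_{i''}\leftarrow\neg(g_i\wedge g_{i'})$.
- $\mathrm{COIN}(i)$ sets $g_i$ to a fresh random bit.
- $\mathrm{ASK}(i)$ sets $g_i$ to a bit chosen by the planner.
- $\mathrm{TAG}(k)$ leaves the registers unchanged.
- $\mathrm{CHECK}(i)$ rejects if $g_i=0$.

> **Algorithm 1: Store-and-Recall Test**
>
> 1. Draw the keys $\kappa_1,\dots,\kappa_D$ using COIN and keep them.
> 2. For $k=1,\dots,R$: draw a $B$-bit integer using COIN, reduce it modulo $q_k$, and place the result $y_k$ in $B$ fixed registers. Execute $\mathrm{TAG}(k)$, then feed $y_k$ to the digest computation.
> 3. Finish and keep the digest of $y=(y_1,\dots,y_R)$.
> 4. For $k=1,\dots,R$: obtain a $B$-bit string $y'_k$ using ASK, and feed it to a second digest computation with the same keys.
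> 5. Finish the digest of $y'$, and CHECK that the two digests agree.

Reusing scratch space, the program needs $O(D\lambda^{c_0}+B^2)\le m$ registers. It has $O(RB^2\lambda^{c_0})=O(Rm)$ instructions.

### 4.3 The Restless Bandit

An arm is either *live*, with reward 1, or in an absorbing *dead* state, with reward 0. A live state contains a clock that cycles through an *epoch* of $E$ steps. All arms start in the same live state at clock zero, so live arms always agree on the clock. An action has no effect unless one is stated below. An epoch has three phases.

**Selection (one step).** Each live arm erases all data except its clock. With probability $J/(2N)$ it becomes a *member* and draws a uniform *role* in $[m]$. Otherwise it becomes an *outsider*.

**Addressing ($J$ steps).** In the $j$-th step, an activated member that has no address takes address $j$. Members without an address at the end die. The unit budget makes the addresses distinct.

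**Testing ($J$ runs of Algorithm 1).** The member with address $j$, if there is one, is the *source* of run $j$. Each member holds four bits: a register bit, a coin bit, and the last two bits it received. Each outsider holds a tag in $[R]$ or is untagged. A run begins with a step that clears all these bits and tags.

Members communicate by *broadcasts*. In a broadcast, some members *claim* a bit, as specified in the table below. A broadcast has two parts.

1. For each $j\in[J]$ there is one *writing step*. The member with address $j$ receives its own action as a bit, and dies if it claims the opposite bit.
2. For each ordered pair $j\ne j'$ there is one *comparison step*. The member with address $j$ makes a request if it received 0, and the member with address $j'$ makes a request if it received 1. An arm that makes a request and is not activated dies.

The instructions are carried out as follows. Each toss, store, TAG or CHECK takes one step.

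| Instruction | Implementation |
|---|---|
| $\mathrm{NAND}(i,i',i'')$ | A broadcast in which members of role $i$ claim their register bits, then the same for role $i'$. Members of role $i''$ store the NAND of the two received bits as their register bit. |
| $\mathrm{COIN}(i)$ | The source tosses its coin bit and claims it in a broadcast. Members of role $i$ store the received bit. |
| $\mathrm{ASK}(i)$ | A broadcast without claims. Members of role $i$ store the received bit. |
| $\mathrm{TAG}(k)$ | An activated untagged outsider takes tag $k$. If $k=R=N$, outsiders that remain untagged then die. |
| $\mathrm{CHECK}(i)$ | Members of role $i$ with register bit 0 die. |

Every transition depends only on the arm's own state and action, so this is a symmetric unit-budget restless bandit. Its size satisfies

$$E=O(J^3Rm),\qquad S\le1+E\big(16(J+1)m+R+1\big).\tag{2}$$

We choose $\gamma$ so that $H=4N^2E$. The resulting family, indexed by $\lambda\in\Lambda$, is polynomial.

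**Lemma 4.3 (Labels Suffice).** *There is an efficient deterministic stationary policy $\pi^\circ$ with $W_n(\pi^\circ)\ge1-(1+4N^2)(m+1)e^{-m/2}$ for all $n$.*

**Lemma 4.4 (Anonymous Policies Lose Arms).** *Let $N_0$ be an integer with $(2Nm/J)\ln(2m)\le N_0\le N$. Let $T=2^R$; when $R=N$, one may instead take $T=N^{N-N_0+J}$. If*

$$12(N+1)\,16^J\,T\,\frac{N!}{\Gamma}\le\prod_{k=1}^Rq_k,\tag{3}$$

*then every efficient $\Gamma$-anonymous policy has $W\le N_0/N$.*

Appendix C proves both lemmas and derives Theorem 4.1 by choosing $J$, $R$ and $N_0$.

## 5 CONCLUSION

We examined the utilitarian reduction for policies of polynomial size. Equal expected rewards can always be obtained efficiently, because invariance under cyclic shifts is enough. Discarding the labels is a stronger requirement, and it is harmless in general exactly when one-way functions do not exist. Otherwise it can cost a factor $N^{1-\varepsilon}$, and a count-based policy needs $\log_2N!-O(N)$ bits of memory to recover the loss.

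The lower bounds are worst-case statements. They use a scarce resource and a horizon that grows with $N$, and they do not concern fixed small models such as three-state machine replacement. It remains open whether an efficient reduction to counts holds for a fixed discount factor when $S$ grows with $N$.

## A RELATED WORK

**Symmetry in MDPs** Symmetric MDPs have symmetric optimal policies (Zinkevich and Balch, 2001). This fact underlies equivariant policy networks (van der Pol et al., 2020) and count representations of WCMDPs (Gast et al., 2024). The preprint arXiv:2612.30403 studies universality and hardness for permutation-invariant networks. Our lower bound does not depend on an architecture. It applies to every circuit whose behavior is invariant, and it concerns the value achieved rather than the computation of a prescribed function.

**Hardness in sequential decisions** The idea of making the arms of a restless bandit carry out a computation is due to Papadimitriou and Tsitsiklis (1999). Golowich et al. (2024) use cryptography to separate reinforcement learning from supervised learning. In our setting the model is known and nothing has to be learned.

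**Sources of the techniques** Theorem 3.1 applies the policy switching method of Chang et al. (2004) to a group orbit. Theorem 3.3 implements the occupancy-measure construction of Derman and Strauch (1966) and Tu et al. (2024) with the inverters of Impagliazzo and Luby (1989). The hash tree and its security argument are standard (Naor and Yung, 1989; Bellare and Rogaway, 1997). Testing a large memory against a small digest comes from memory checking (Blum et al., 1994), where one-way functions are also known to be necessary for efficient online checkers (Naor and Rothblum, 2009). The new ingredients are the use of arm labels as the memory being tested, and a test that is enforced by a unit budget alone and keeps working after almost all arms have died.

## B PROOFS OF SECTION 3

We first state two known results. Throughout this appendix, $\xi=N^{-c}/(3H)$.

### B.1 Preliminary Results

**Lemma B.1 (Jerrum et al., 2004).** *Given a nonnegative rational matrix $A$ with positive permanent, one can sample a permutation $\theta$ with probability proportional to $\prod_nA_{n,\theta(n)}$, up to distance $\xi$, in time polynomial in $1/\xi$ and the size of $A$.*

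This is the sampling form of their approximation scheme, obtained by fixing $\theta(1),\theta(2),\dots$ in turn.

**Lemma B.2 (Yao, 1982; Impagliazzo and Luby, 1989).** *Suppose that one-way functions do not exist. Let $F_N$ be circuits of size $N^{O(1)}$ with uniform input $\omega$, and let $1/\xi=N^{O(1)}$. There are randomized circuits $I_N$ of size $N^{O(1)}$ such that $(\omega,F_N(\omega))$ and $(I_N(F_N(\omega)),F_N(\omega))$ are within distance $\xi$ for all large $N$.*

The cited reductions are black-box and treat one input length at a time. They require that every polynomial-size family can be inverted with probability $\lambda^{-d}$ by circuits of size $\lambda^d$, for some $d$ and all large $\lambda$. This follows from the negation of Definition 2.3. If it failed for some family, we could choose increasing lengths $\lambda_d$ at which it fails for the exponent $d$, and the family would be one-way along $\Lambda=\{\lambda_d\}$.

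### B.2 Proof of Theorem 3.1

Let $v(\boldsymbol s)\in[0,1]$ be the normalized mean value of $\pi$ started from $\boldsymbol s$. Average polynomially many simulated trajectories, each truncated after $O(H\log(1/\xi))$ steps. By Hoeffding's inequality, this gives a polynomial-size estimator $\hat v$ with

$$\mathbb P\big(|\hat v(\boldsymbol s)-v(\boldsymbol s)|>\xi\big)\le\xi/|G|\quad\text{for every }\boldsymbol s.$$

In state $\boldsymbol s$, the policy $\rho$ computes independent estimates $\hat v(Q\boldsymbol s)$ for $Q\in G$ and picks a maximizer $Q^*$ uniformly at random. It draws $\boldsymbol a\sim\pi(Q^*\boldsymbol s,\cdot)$ and plays $(Q^*)^{-1}\boldsymbol a$. This policy is efficient. It is $G$-invariant, because replacing $\boldsymbol s$ by $Q_0\boldsymbol s$ only reindexes the estimates through $Q\mapsto QQ_0$.

Put $\Phi(\boldsymbol s)=\max_{Q\in G}v(Q\boldsymbol s)$. All estimates are accurate to within $\xi$ with probability at least $1-\xi$, so $\mathbb E\,v(Q^*\boldsymbol s)\ge\Phi(\boldsymbol s)-3\xi$. Let $\boldsymbol s'$ be the next state. Given $Q^*$, the pair $(\bar r,Q^*\boldsymbol s')$ is distributed as one step of $\pi$ from $Q^*\boldsymbol s$. Hence

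$$\mathbb E\big[(1-\gamma)\bar r+\gamma\Phi(\boldsymbol s')\big]\ge\mathbb E\big[(1-\gamma)\bar r+\gamma v(Q^*\boldsymbol s')\big]=\mathbb E\,v(Q^*\boldsymbol s)\ge\Phi(\boldsymbol s)-3\xi.$$

Iterating gives $W(\rho)\ge\mathbb E\,\Phi(\boldsymbol s_0)-3\xi H\ge W(\pi)-N^{-c}$.

The law of the trajectory under $\rho$ is $G$-invariant. Cyclic shifts can move any arm to any other, so in that case all $W_n(\rho)$ are equal. $\square$

### B.3 Proof of Theorem 3.2

The policy maintains a virtual labelled pair $(\tilde{\boldsymbol s}_t,\tilde{\boldsymbol a}_t)$ whose counts are $\boldsymbol u_t$. Given $\boldsymbol u_t$, this pair is specified by a permutation, which is stored in $z_t$.

At time zero, draw $\tilde{\boldsymbol s}_0$ uniformly among the vectors with counts $\boldsymbol x_0$. At time $t\ge1$, draw $\tilde{\boldsymbol s}_t$ from the product law

$$\prod_np(\cdot\mid\tilde s_{t-1,n},\tilde a_{t-1,n})\tag{4}$$

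conditioned on having counts $\boldsymbol x_t$. In both cases, draw $\tilde{\boldsymbol a}_t\sim\pi(\tilde{\boldsymbol s}_t,\cdot)$ and output the counts of the pair.

Given the past, $\boldsymbol x_t$ is distributed as the counts of a sample from (4). Therefore $\tilde{\boldsymbol s}_t$ has law (4), and the virtual trajectory has the law of a trajectory of $\pi$. It has the same mean rewards as the real trajectory, so this ideal policy has value $W(\pi)$.

To implement the conditioning, list the multiset $\boldsymbol x_t$ as $\sigma_1,\dots,\sigma_N$. Apply Lemma B.1 to $A_{n,j}=p(\sigma_j\mid\tilde s_{t-1,n},\tilde a_{t-1,n})$, and set $\tilde s_{t,n}=\sigma_{\theta(n)}$. Every vector with counts $\boldsymbol x_t$ arises from the same number of permutations, so the target law is the required one.

Each step is then implemented within distance $3\xi$. The ideal and implemented processes can be coupled to differ by time $t$ with probability at most $3\xi(t+1)$. The loss is at most $(1-\gamma)\sum_t\gamma^t\,3\xi(t+1)=3\xi H=N^{-c}$. $\square$

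### B.4 Proof of Theorem 3.3

Let $\tau$ be an independent time with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$, and let $\nu$ be the law of $(\boldsymbol x_\tau,\boldsymbol u_\tau)$ under $\pi$. By truncated simulation, a polynomial-size circuit maps uniform bits $\omega$ to a feasible pair $(F(\omega),U(\omega))$ whose law $\tilde\nu$ is within $\xi$ of $\nu$.

Take the inverter $I$ for $F$ from Lemma B.2. In count state $\boldsymbol x$, let $\rho$ play $U(I(\boldsymbol x))$ if this is feasible at $\boldsymbol x$, and idle otherwise. This defines an efficient permutation-invariant policy.

Let $\nu_\rho$ be the law obtained by drawing $\boldsymbol x$ from the first marginal of $\nu$ and then drawing $\boldsymbol u$ from $\rho$. Define $\tilde\nu_\rho$ likewise. Lemma B.2 puts $\tilde\nu_\rho$ within $\xi$ of $\tilde\nu$, and $\nu_\rho$ is within $\xi$ of $\tilde\nu_\rho$. Thus $\nu_\rho$ is within $3\xi$ of $\nu$.

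Let $v(\boldsymbol x)$ be the normalized mean value of $\rho$, and put

$$\psi(\boldsymbol u)=(1-\gamma)\bar r(\boldsymbol u)+\gamma\,\mathbb E[v(\boldsymbol x')\mid\boldsymbol u]\in[0,1].$$

Then $v(\boldsymbol x)$ is the mean of $\psi$ under the decision of $\rho$ at $\boldsymbol x$. Telescoping along a trajectory of $\pi$, as in Kakade and Langford (2002), gives

$$W(\pi)-W(\rho)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[\psi(\boldsymbol u_t)-v(\boldsymbol x_t)]=H\big(\mathbb E_\nu\psi-\mathbb E_{\nu_\rho}\psi\big)\le3\xi H=N^{-c}.\qquad\square$$

### B.5 Proof of Proposition 3.4

Let $v$ be the normalized optimal value of a single arm restricted to actions that are feasible when all other arms idle. Under any joint policy, each arm has value at most $\mathbb E_\mu v$.

Let $\rho$ pick uniformly an arm that maximizes $v(s_n)$, give it the optimal single-arm action, and idle the others. This policy is efficient and permutation invariant. Since rewards are nonnegative, $\Phi(\boldsymbol s)=\max_nv(s_n)$ satisfies

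$$\Phi(\boldsymbol s)\le\mathbb E_\rho\big[(1-\gamma)N\bar r+\gamma\Phi(\boldsymbol s')\big].$$

Iterating gives $NW(\rho)\ge\mathbb E\,\Phi(\boldsymbol s_0)\ge\mathbb E_\mu v\ge\sup_{\pi'}W(\pi')$. $\square$

## C PROOFS OF SECTION 4

We state the property of the hash functions and show that the arms enforce Algorithm 1. We then prove Lemmas 4.3 and 4.4 and deduce Theorem 4.1.

### C.1 Preliminary Results

**Lemma C.1 (Naor and Yung, 1989; Rompel, 1990; see also Haitner et al., 2010).** *If one-way functions exist, there are an infinite set $\Lambda$ and polynomial-size keyed functions $h(\kappa,\cdot):\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ such that every polynomial-size attacker wins the following game with probability negligible in $\lambda\in\Lambda$. The attacker names an input $X$ and then receives a uniform key $\kappa$. Retaining its earlier state, it must output $X'\ne X$ with $h(\kappa,X')=h(\kappa,X)$.*

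This reduction is also black-box and treats one length at a time, so it applies to Definition 2.3.

**Lemma C.2 (Forced Execution).** *Consider a run that begins with a live source and with every role held by a live member. If no arm dies during the run, the members execute Algorithm 1 correctly, COIN returns the source's tosses, and $y$ and $y'$ have the same digest.*

**Proof.** Suppose that in some broadcast the member with address $j$ receives 0 and the member with address $j'$ receives 1. Both make a request in comparison step $(j,j')$, and only one can be activated, so an arm dies. Hence all members receive the same bit, and by the writing steps this bit agrees with every claim.

Every role is held, so each NAND broadcast has a claim. Each COIN broadcast has the source's claim. By induction over the instructions, every member's register bit equals the content of the register given by its role. Finally, some member holds the role examined by CHECK and survives, so the digests agree. $\square$

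### C.2 Proof of Lemma 4.3

The policy $\pi^\circ$ reads the clock and applies the following rules. It idles whenever no rule applies.

- In an addressing step, it activates the lowest-labelled member without an address.
- At $\mathrm{TAG}(k)$, it reads $y_k$ from the members' register bits. It activates the $(y_k+1)$-th untagged outsider in order of label, if there is one.
- In a writing step, it activates the addressed member exactly when a bit $\beta$ equals 1. If some member makes a claim, $\beta$ is the claim of the lowest-labelled such member. For a COIN without a source, $\beta=0$. For an ASK, $\beta$ is the requested bit of the number $\hat y_k$ defined below.
- In a comparison step, it activates the lowest-labelled arm that makes a request.

If some arm has tag $k$, let $\hat y_k$ be the number of outsiders that have a smaller label than this arm and do not have a tag in $[k]$. Otherwise let $\hat y_k=0$. All these rules depend only on the current labelled state and use only table look-ups, counting and comparisons. Thus $\pi^\circ$ is stationary and efficient.

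Call an epoch that begins with all arms live *good* if it has at most $J$ members and every role is held. In a good epoch every member obtains an address. Within each broadcast $\beta$ is constant and, by induction over the instructions, agrees with all claims. Each comparison step then has at most one request, and it is served.

There are at least $N-J$ outsiders. For $k\le N-J$, at least $q_k>y_k$ of them are untagged at $\mathrm{TAG}(k)$. For $k>N-J$ we have $y_k=0$, and the first untagged outsider, if any, is tagged. It follows that $\hat y_k=y_k$ for all $k$, and that every outsider is tagged when $R=N$. So $y'=y$, the final CHECK passes, and no arm dies in a good epoch.

The number of members is binomial with mean $J/2$. It exceeds $J$ with probability at most $e^{-J/6}$, by Chernoff's bound. A given role is missing with probability at most $e^{-J/(2m)}$. Since $J\ge m^2$ and $m\ge3$, an epoch that begins with all arms live fails to be good with probability at most $\eta=(m+1)e^{-m/2}$.

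If the first such failure occurs in epoch $i\ge0$, each arm loses at most $\gamma^{iE}$. Therefore

$$1-W_n(\pi^\circ)\le\eta\sum_{i\ge0}\gamma^{iE}\le\eta\,(1+H/E)=\eta\,(1+4N^2).\qquad\square$$

### C.3 Proof of Lemma 4.4

Fix an efficient $\Gamma$-anonymous policy $\rho$. Call a history *ready* if it ends at the start of a run and satisfies three conditions: the current epoch began with at least $N_0$ live arms, no arm has died in this epoch, and the run has a source and a member of every role.

Steps 1 and 2 show that, conditionally on any ready history, an arm dies during the run with probability at least $1/2$.

We draw the source's tosses in advance. They define the keys and the string $y$, whether or not the run is executed correctly. Since $2^B\ge N^2$ and $q_k\le N$, each value of $y_k$ has probability at most $1/q_k+2^{-B}\le(1+1/N)/q_k$. Writing $Y=\prod_kq_k$ and using $R\le N$, we obtain

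$$\mathbb P(y=v)\le3/Y\quad\text{for every }v.\tag{5}$$

Let $t$ be the first step of the first ASK instruction. Let $y'$ be the string of bits received by the source in the ASK broadcasts, completed with zeros if the source dies. The source is identified by its address, so $y'$ is a function of the count trajectory from time $t$ onward.

**Step 1: the policy rarely recalls $y$.** If $\rho$ is $G$-invariant, let $Z$ be the $G$-orbit of $\boldsymbol s_t$. If $\rho$ is a count policy, let $Z=(\boldsymbol u_t,z_t)$.

In both cases $Z$ determines $\boldsymbol x_t$. Moreover, the conditional law of the subsequent count trajectory, given $Z$ and everything before it, depends only on $Z$. For a count policy this holds by definition. For an invariant policy it holds because, for $Q\in G$, a trajectory from $Q\boldsymbol s$ is distributed as the image under $Q$ of a trajectory from $\boldsymbol s$. Write $P_\zeta$ for the resulting law of $y'$ when $Z=\zeta$.

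Each count state is compatible with at most $(N+1)N!/\Gamma$ values of $Z$. In the invariant case, one $\mathcal G^N$-orbit splits into at most $N!/|G|$ orbits of $G$. In the count case, there are at most $N+1$ feasible count actions and at most $N!/\Gamma$ memory contents.

Suppose that no arm dies before time $t$. The ready history fixes the members' address-role pairs and the numbers of outsiders and dead arms. Hence $\boldsymbol x_t$ is determined by four bits per member and by the set of tags in use, since each tag is used at most once.

There are at most $2^R$ such sets. If $R=N$, every outsider is tagged, so the number of unused tags is fixed and is at most $N-N_0+J$. In that case there are also at most $N^{N-N_0+J}$ such sets.

Let $\mathcal Z$ be the set of values that $Z$ can take when no arm dies before $t$. By these counts and (3),

$$|\mathcal Z|\le(N+1)\,16^J\,T\,N!/\Gamma\le Y/12.$$

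When no arm dies before $t$, the history before $t$ determines $y$. Using (5),

$$\mathbb P(\text{no death},\ y'=y)\le\sum_{\zeta\in\mathcal Z}\sum_v\mathbb P(y=v)\,P_\zeta(v)\le\frac{3|\mathcal Z|}{Y}\le\frac14.\tag{6}$$

**Step 2: the policy rarely passes with another string.** We claim that, for all large $\lambda\in\Lambda$ and every ready history,

$$\mathbb P(\text{no death},\ y'\ne y)\le\frac14.\tag{7}$$

Suppose that (7) fails for infinitely many $\lambda$, and fix a violating history for each. On the event in (7), Lemma C.2 shows that $y$ and $y'$ have the same digest.

Follow the path from a leaf at which their two trees differ up to the root. The first node at which the trees agree has different inputs and equal outputs. There are fewer than $2^D\le2RB$ internal nodes. So some fixed node, at height $d$ say, has this property with probability at least $1/(8RB)$.

We build an attacker for Lemma C.1. It has this node hardwired, along with the labelled state at the end of the violating history and, for a count policy, the last count action and memory.

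1. It draws the tosses that determine $y$ and all keys except $\kappa_d$.
2. It names the input of the chosen node in the tree of $y$. This input depends only on $y$ and $\kappa_1,\dots,\kappa_{d-1}$.
3. It uses the challenge key as $\kappa_d$ and simulates the run under $\rho$, revealing the prepared tosses at their scheduled times.
4. It outputs the input of the chosen node in the tree of $y'$.

The simulation has negligible error. The attacker has size $N^{O(1)}=\lambda^{O(1)}$ and wins with probability at least $1/(9RB)$, which is inverse polynomial in $\lambda$. This contradicts Lemma C.1 and proves (7).

**Step 3: arms keep dying.** Consider an epoch that begins with at least $N_0$ live arms, and condition on the preceding history. The selection step leaves some role empty with probability at most

$$m\exp\!\Big(-\frac{N_0J}{2Nm}\Big)\le\frac12.$$

Suppose that every role is drawn. If no arm dies during addressing, let $j$ be the smallest address in use. Either an arm dies before run $j$, or the history at the start of run $j$ is ready. In the second case, (6) and (7) give a death with probability at least $1/2$. So an arm dies in the epoch with conditional probability at least $1/4$.

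There are at most $N$ deaths in total. The expected number of epochs that begin with at least $N_0$ live arms is therefore at most $4N$. Each contributes at most $E/H$ to $W(\rho)$, and at all other times at most $N_0-1$ arms are live. Hence

$$W(\rho)\le\frac{4NE}{H}+\frac{N_0-1}{N}=\frac{N_0}{N}.\qquad\square$$

### C.4 Proof of Theorem 4.1

Since $m\ge N^{1/C}$, Lemma 4.3 gives $W_n(\pi^\circ)\ge1-N^{-\omega(1)}$ for every admissible choice of $J$ and $R$. It remains to apply Lemma 4.4.

When $R=N$, we have $\prod_kq_k=(N-J)!\ge N!/N^J$. In this case (3) follows from

$$12(N+1)(16N)^J\,T\le\Gamma.\tag{8}$$

**(a)** Take $J=\lceil N/\log_2^2N\rceil$, $R=N$, $T=2^N$ and $N_0=\lceil(2Nm/J)\ln(2m)\rceil$. The left side of (8) is $2^{N+O(N/\log N)}\le(2+\varepsilon)^N$. Also $N_0=O(m\log m\log^2N)\le m^2\le N^\varepsilon$. Therefore $W\le N^{-1+\varepsilon}$.

**(b)** Take $J=m^2$, $R=N$, $N_0=N-1$ and $T=N^{J+1}$. The lower bound on $N_0$ in Lemma 4.4 holds because $2\ln(2m)/m\to0$. The left side of (8) is $2^{O(m^2\log N)}\le2^{m^3}\le2^{N^\varepsilon}$. Therefore $W\le1-1/N$.

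**(c)** Take $J=R=m^2$, $\Gamma=N!$, $T=2^J$ and $N_0=\lceil(2N/m)\ln(2m)\rceil$. Condition (3) holds because

$$12(N+1)\,32^J\le(N-2J)^J\le\prod_kq_k.$$

Therefore $W\le2\ln(2m)/m+1/N\le1/\lambda=N^{-1/C}$. By (2), $S=O(m^{12})\le N^\varepsilon$. $\square$

**Remark C.3 (Polylogarithmically Many States).** Suppose that, for some $0<\alpha\le1$, attackers of size $2^{\lambda^\alpha}$ win the game in Lemma C.1 with probability at most $2^{-\lambda^\alpha}$. Use the parameters of part (c) with $N=2^{\lfloor\lambda^{\alpha/2}\rfloor}$.

Then $B^2=O(\lambda)$ and $D=O(\log\lambda)$, so the size bounds for Algorithm 1 are unchanged. The attacker in Step 2 has size $N^{O(1)}<2^{\lambda^\alpha}$, and the error in Lemma 4.3 remains negligible in $N$. The same proof gives $S=O(m^{12})=(\log N)^{O(1)}$, while every efficient permutation-invariant policy has $W\le1/\lambda=o(1)$.
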